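# A Note on Minimax Inverse Gain Problems for Generalized Minimum Cost Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

A flow $f^0$ in a generalized network with $n$ vertices may fail to be minimum cost because the gains, rather than the costs, are wrong. We ask for modified gains that make $f^0$ feasible and optimal and minimize the largest relative change. This problem is not convex. We show that its optimal value, when less than one, can be computed exactly in time $(n+1)^k$ times a polynomial, where $k$ counts the endpoints of the edges along which $f^0$ merges. For an arbitrary flow and $2\le\rho\le n$, we give a randomized $\rho$-approximation algorithm, with any prescribed additive tolerance, running in time $2^{O(n/\rho)}$ times a polynomial. It returns real gains, which are positive whenever the relative change is less than one. Under the randomized exponential time hypothesis, the first exponent is optimal up to a constant factor, and so is the second for $\rho=o(n/\log n)$. Under that hypothesis, the best ratio attainable in randomized polynomial time therefore has order $n/\log n$.

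**Keywords:** inverse optimization, generalized networks, gains, approximation algorithms

## 1 Introduction

Inverse optimization starts from a solution and asks how little the data must be altered to make it optimal. For network flows, the altered data are usually the costs. Ahuja and Orlin [1] solved the minimax version for minimum cost flows by minimum mean cycles. Ohta and Shigeno [10] extended this to generalized networks, where circuits take the place of cycles. Changes of capacities have also been studied [6, 18]. The gains seem always to have been kept fixed, although they stand for yields, losses or exchange rates, which are often only estimated. This paper studies the problem of [10] with the roles of costs and gains exchanged.

We begin with the definitions. Let $G=(V,E)$ be a directed graph with $n$ vertices, capacities $u:E\to\mathbb R_+$, costs $c:E\to\mathbb R$ and gains $\gamma:E\to\mathbb R_{++}$. Loops and parallel edges are allowed, and $a=(v,w)$ means that the edge $a$ goes from $v$ to $w$. Since gains will vary, we measure flow only at the tail of an edge. Thus a *flow* is a function $f$ with $0\le f\le u$, and its cost is $c(f)=\sum_a c(a)f(a)$. Its excess at $w$ under a gain function $\eta$ is
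$$e^\eta_f(w):=\sum_{a=(v,w)}\eta(a)f(a)-\sum_{a=(w,v)}f(a).$$

We are given a flow $f^0$, its supply/demand function $b=e^\gamma_{f^0}$, and a set $S\subseteq V$ on which $b$ must be preserved. The main case is $S=V$. A function $\eta:E\to\mathbb R$ is *admissible* if

- (A1) $e^\eta_{f^0}(w)=b(w)$ for all $w\in S$, and
- (A2) $c(f^0)\le c(f)$ for every flow $f$ with $e^\eta_f=e^\eta_{f^0}$.

The *minimax inverse gain problem* (MIGP) is to minimize the *deviation*
$$\Delta(\eta):=\max\{|\eta(a)-\gamma(a)|/\gamma(a)\mid a\in E\}$$
over admissible $\eta$. We do not impose $\eta>0$, but it follows whenever $\Delta(\eta)<1$.

Let $\lambda^*$ be the infimum of the deviation, which need not be attained. A *$\rho$-approximation algorithm* receives a tolerance $\varepsilon>0$ and, if $\lambda^*<\infty$, returns an admissible $\eta$ with $\Delta(\eta)\le\max\{\rho\lambda^*,\varepsilon\}$. A randomized algorithm must do so with probability at least $2/3$.

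An edge $a$ is *used* if $f^0(a)>0$. A used edge is *merging* if its head lies in $S$ and is the head of another used edge. Let $T$ be the set of endpoints of merging edges, and put $k=|T|$. For example, $k=0$ when $S=\emptyset$, and also when the used edges form an arborescence.

The closest earlier work concerns general linear programs. Chan and Kaw [4] recover constraint coefficients, but they choose the cost vector as well. Testing whether a given deviation suffices in MIGP is a case of testing weak optimality in interval linear programming. Rada, Hladík and Garajová [13] proved that problem NP-hard for general matrices. They solved it by enumerating the signs of the dual variables of the equality constraints, which for MIGP takes $2^n$ linear programs. We know of no better earlier bound for MIGP, exact or approximate.

All data are assumed rational, and $L$ denotes the length of the input, including $\varepsilon$ or a trial value $\lambda$. Section 2 gives a linearization and basic properties. Section 3 uses negative circuits to compute $\min\{\lambda^*,1\}$ exactly in $(n+1)^k\,\mathrm{poly}(L)$ time. Section 4 gives a randomized $\rho$-approximation algorithm running in $2^{O(n/\rho)}\,\mathrm{poly}(L)$ time. Section 5 proves matching conditional lower bounds for networks in which only one edge has a gain different from one.

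## 2 Preliminaries

This section expresses MIGP in terms of potentials.

By linear programming duality, (A2) holds if and only if some potential $\pi:V\to\mathbb R$ satisfies, for every $a=(v,w)$,
$$c(a)+\pi(v)-\eta(a)\pi(w)\ \begin{cases}\ge0&\text{if } f^0(a)<u(a),\\ \le 0&\text{if } f^0(a)>0.\end{cases}\tag{1}$$
Condition (A1) reads
$$\sum_{a=(v,w)}(\eta(a)-\gamma(a))f^0(a)=0,\quad\forall w\in S.\tag{2}$$
We call $\pi$ a *$\lambda$-potential* if (1) and (2) hold for some $\eta$ with $\Delta(\eta)\le\lambda$.

Two examples with $S=V$ and $f^0<u$ show how MIGP differs from the problem of [10].

- Let $G$ be a single unused loop of gain one and cost $-1$. Then $\eta$ is admissible exactly when $\eta\ne1$. The admissible set is disconnected, and $\lambda^*=0$ is not attained.
- Give a vertex $o$ a used loop of gain $1/2$ and cost zero, which forces $\pi(o)=0$. Add a cycle of $j+1\ge 2$ unused unit-gain edges starting at $o$, with costs $1/2,0,\dots,0,-1$. Positive gains on this cycle make $f^0$ optimal exactly when the first $j$ have product at most $1/2$. Hence $\lambda^*=1-2^{-1/j}$.

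We use a standard substitution (cf. [13]). Let $Q$ be the polyhedron of pairs $(\pi,z)\in\mathbb R^V\times\mathbb R^E$ that satisfy (1) with $\gamma(a)\pi(w)+z(a)$ in place of $\eta(a)\pi(w)$, together with
$$\sum_{a=(v,w)}z(a)f^0(a)=0,\quad\forall w\in S.$$

**Lemma 1** *For $\lambda\ge 0$, a potential $\pi$ is a $\lambda$-potential if and only if some $z$ satisfies*
$$(\pi,z)\in Q,\qquad |z(a)|\le\lambda\gamma(a)|\pi(w)|,\quad\forall a=(v,w)\in E.\tag{3}$$

*Proof.* Given $\eta$, put $z(a)=(\eta(a)-\gamma(a))\pi(w)$. Conversely, given $z$, put $\eta(a)=\gamma(a)+z(a)/\pi(w)$ if $\pi(w)\ne0$, and $\eta(a)=\gamma(a)$ otherwise. In the latter case (3) gives $z(a)=0$. Thus (1), (2) and $\Delta(\eta)\le\lambda$ hold. □

When $\pi$ is restricted to a closed orthant, (3) is a linear system. The usual bounds on the size of solutions [16, Chapter 10] therefore give an integer $p=\mathrm{poly}(L)$ with the following property. If a $\lambda$-potential exists for a rational $\lambda$, then there is one with
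$$\pi(w)=0\quad\text{or}\quad 2^{-p}\le|\pi(w)|\le2^p,\qquad\forall w\in V.\tag{4}$$

**Lemma 2** *If $0<\lambda^*<\infty$, then $\lambda^*$ is a root of a nonzero integer polynomial of degree at most $n$ whose coefficients have $\mathrm{poly}(L)$ bits. In particular, $\lambda^*\le2^{\mathrm{poly}(L)}$.*

*Proof.* Write (3) in a fixed orthant as $A(\lambda)x\le d$. The entries of $A(\lambda)$ are affine in $\lambda$, and only $n$ columns depend on $\lambda$. By Farkas' lemma, the system is infeasible exactly when some minimal dependent set of rows of $A(\lambda)$ has a positive dependency $y$ with $y^\top d<0$. By Cramer's rule, this is determined by the signs of the minors of $(A(\lambda)\mid d)$.

Suppose that $\lambda^*$ is not a root of any minor that is a nonzero polynomial, in any orthant. Then the solvability of (3) is constant near $\lambda^*$, which is a contradiction. Hence $\lambda^*$ is a root of such a minor, and we clear its denominators. □

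Finally, we recall the negative circuit criterion for two-variable systems. Regard an inequality $\pi(v)\ge\psi(\pi(w))$ as a *link* from $w$ to $v$, where $v=w$ is allowed. For a walk $W$ of links, let $\psi_W$ be the composition of the maps along $W$. The next theorem is due to Shostak [17] (see also [9, Theorem 2.1]).

**Theorem 3** *Suppose that a finite system of links with increasing affine maps is infeasible. Then there are a cycle $C$ at a vertex $s$, a possibly empty path $W$ from $s$ to a vertex $s'$, and a cycle $C'$ at $s'$, such that no real numbers $\xi,\xi'$ satisfy*
$$\xi\ge\psi_C(\xi),\qquad \xi'\ge\psi_W(\xi),\qquad \xi'\ge\psi_{C'}(\xi').\tag{5}$$
□

The triple is a bicycle, or a unit-gain cycle $C=C'$, and it can be found in polynomial time. Indeed, linear programming yields a minimal infeasible subsystem. This subsystem is connected and has at most one more link than it has vertices, so it contains only polynomially many triples.

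## 3 Relationship to negative circuit problems

This section shows that $O(n^2)$ negative circuit computations leave at most $(n+1)^k$ orthants to be examined.

Fix a rational $\lambda\in[0,1)$ and put $M=2^p$. If $a$ is the only used edge entering a vertex of $S$, then (2) fixes its gain, and we put $I(a)=\{\gamma(a)\}$. For every other edge, put $I(a)=[(1-\lambda)\gamma(a),(1+\lambda)\gamma(a)]$. Let $\Pi$ consist of all $\pi\in[-M,M]^V$ such that, for every $a=(v,w)$,
$$\begin{aligned}\min_{\eta\in I(a)}\eta\,\pi(w)&\le c(a)+\pi(v)&&\text{if } f^0(a)<u(a),\\ \max_{\eta\in I(a)}\eta\,\pi(w)&\ge c(a)+\pi(v)&&\text{if } f^0(a)>0.\end{aligned}\tag{6}$$
Since $I(a)$ is an interval, (6) says exactly that some $\eta(a)\in I(a)$ satisfies (1).

**Lemma 4** *The set $\Pi$ is compact and closed under componentwise minimum and maximum. It contains every $\lambda$-potential in $[-M,M]^V$. If $\pi'\in\Pi$ agrees with a $\lambda$-potential on $T$, then $\pi'$ is a $\lambda$-potential.*

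*Proof.* Since $I(a)\subset\mathbb R_{++}$, each inequality in (6) is a link whose map $\varphi$ is increasing, continuous and piecewise linear, with at most one breakpoint. Such an inequality is preserved by minimum and maximum. The second assertion is immediate.

For the third, keep the gains of the merging edges, whose endpoints have unchanged potentials. Choose every other gain from $I(a)$ so that (1) holds for $\pi'$. Each sum in (2) involves either merging edges only, or at most one used edge, whose gain is $\gamma(a)$. Hence (2) still holds. □

For $v\in V$, let $\Pi_v=\{\pi\in\Pi\mid\pi(v)\ge0\}$, and let $V'=\{v\mid\Pi_v\ne\emptyset\}$. By Lemma 4, $\Pi_v$ has a least element $\ell^v$ for each $v\in V'$. The next lemma can also be derived from the algorithm of Bodirsky and Mamino [2] for median-closed constraints. We give a direct proof, which likewise rests on Theorem 3.

**Lemma 5** *For each $v_0\in V$, we can decide whether $v_0\in V'$, and if so compute $\ell^{v_0}$, in polynomial time.*

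*Proof.* We maintain a set $U$, initially $\{v_0\}$, on which every member of $\Pi_{v_0}$ is nonnegative. Let $[\underline x(v),\overline x(v)]$ be $[0,M]$ for $v\in U$ and $[-M,0]$ otherwise. Within these bounds, each link of (6) is equivalent to a link with an affine map $\psi$. We write the bounds themselves as the loops
$$\pi(v)\ge(\pi(v)+\underline x(v))/2,\qquad \pi(v)\ge2\pi(v)-\overline x(v).$$

Suppose that this linear system is feasible. Its solutions lie in $\Pi_{v_0}$, so $\underline x\le\ell^{v_0}\le\overline x$. Thus $\ell^{v_0}$ is a solution, and we find it by minimizing $\sum_v\pi(v)$.

Otherwise take $C,W,C'$ from Theorem 3. For a link from $w$ to $v$, put $\chi=\max\{\underline x(v),\varphi\}$. Here $\varphi$ is the original map for a link of (6), and the identity for a loop expressing a bound. The following properties hold.

- (i) Every $\pi\in\Pi_{v_0}$ satisfies $\pi(v)\ge\chi(\pi(w))$.
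- (ii) If $\underline x(w)\le\xi\le\overline x(w)$ and $\chi(\xi)\le\overline x(v)$, then $\chi(\xi)\ge\psi(\xi)$.

Compute the least $\xi\ge\underline x(s)$ with $\xi\ge\chi_C(\xi)$, and then the least $\xi'\ge\chi_W(\xi)$ with $\xi'\ge\chi_{C'}(\xi')$. This takes polynomial time, because a composition of at most $n$ of the nondecreasing maps $\chi$ has $O(n)$ breakpoints. If either number does not exist, then $\Pi_{v_0}=\emptyset$ by (i).

Otherwise, propagate $\xi$ along $C$ and along $W$, and $\xi'$ along $C'$, by the maps $\chi$. Each value met at a vertex $w$, including $\xi$ and $\xi'$, is at least $\underline x(w)$. By (i), it is at most $\pi(w)$ for every $\pi\in\Pi_{v_0}$. If each were at most $\overline x(w)$, then (ii) would give (5), which is impossible. Hence some value exceeds $\overline x(w)$. If $w\in U$, then $\Pi_{v_0}=\emptyset$. Otherwise we add $w$ to $U$ and repeat. There are at most $n$ rounds. □

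The vectors $\ell^v$ give the thresholds on $T$ at which single potentials change sign. Similar thresholds are used in [5] for time-dependent shortest paths. For $X\subseteq V'$, define
$$N(X):=\{v\in V'\mid \ell^v(t)\le\max_{x\in X}\ell^x(t),\ \forall t\in T\},$$
where an empty maximum is $-\infty$.

**Lemma 6** *If a $\lambda$-potential exists, then there is one with $\{v\mid\pi(v)\ge0\}=N(X)$ for some $X\subseteq V'$ with $|X|\le k$.*

*Proof.* By (4), some $\lambda$-potential lies in $\Pi$. Let $\pi$ be the greatest element of $\Pi$ that agrees with it on $T$. By Lemma 4, $\pi$ is a $\lambda$-potential. We claim that
$$\pi(v)\ge0\iff v\in V'\ \text{ and }\ \ell^v(t)\le\pi(t),\ \forall t\in T.$$
If $\pi(v)\ge0$, then $\pi\in\Pi_v$, and so $\ell^v\le\pi$. Conversely, if the right-hand side holds, then $\max\{\pi,\ell^v\}$ lies in $\Pi$ and agrees with $\pi$ on $T$. It therefore equals $\pi$, and $\pi(v)\ge\ell^v(v)\ge0$.

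Let $N=\{v\mid\pi(v)\ge0\}$. If $N$ or $T$ is empty, take $X=\emptyset$. Otherwise, for each $t\in T$, put into $X$ one vertex $v\in N$ maximizing $\ell^v(t)$. In each case the claim gives $N(X)=N$. □

It remains to solve (3) in the orthant given by each $N(X)$. There are at most $\sum_{j\le k}\binom nj\le\min\{2^n,(n+1)^k\}$ such orthants.

Binary search with this test gives any polynomial number of bits of $\min\{\lambda^*,1\}$. Kannan, Lenstra and Lovász [8] recover in polynomial time the minimal polynomial of an algebraic number of degree at most $d$ and height at most $H$ from $O(d^2+d\log H)$ of its bits. Together with Lemma 2, this proves the following theorem.

**Theorem 7** *The following tasks can be done deterministically in $(n+1)^k\,\mathrm{poly}(L)$ time.*

1. *Given a rational $\lambda\in[0,1)$, find an admissible $\eta$ with $\Delta(\eta)\le\lambda$, or conclude that none exists.*
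2. *Compute $\min\{\lambda^*,1\}$ exactly, as a minimal polynomial with an isolating interval.* □

In particular, the time is polynomial for every flow if the supplies and demands may follow the new gains, that is, if $S=\emptyset$. For $S=V$, it is polynomial whenever $k$ is bounded. This includes the zero flow, whereas for general matrices the zero solution is already the hard case of [13].

## 4 Algorithm

This section gives an approximation algorithm for arbitrary $k$.

The algorithm walks among the orthants and uses a Farkas certificate to choose which sign to reverse. Brakensiek and Guruswami [3] used a walk of this kind, in the tradition of [11, 15], for linear programs that are promised to have a 0/1 solution. There the sizes of the unknown coordinates are given in advance. Our potentials may have any sizes allowed by (4), and a guess for each of them would be too expensive. We instead keep a weight at each vertex and increase it slightly at every reversal.

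Fix a rational $\lambda>0$ and an integer $\rho$ with $5\le\rho\le n$. Put $\delta=1/\rho$ and $Y=4^p(4n+\rho)$. For $Z\subseteq V$, let $P_Z$ be the polyhedron of triples $(\pi,z,r)$, with $r\in\mathbb R_+^V$, such that
$$(\pi,z)\in Q,\qquad |z(a)|\le\lambda\gamma(a)r(w)\ \ \forall a=(v,w),\qquad r(w)=0\ \ \forall w\in Z.$$

The walk starts with $y(w)=1$ for all $w\in V$ and repeats the following steps.

1. Put $Z=\{w\mid|y(w)|\ge Y\}$. If $P_Z$ is empty, stop with failure.
2. If some point of $P_Z$ satisfies $\operatorname{sgn}(y(w))\pi(w)\ge\delta r(w)$ for all $w\notin Z$, return it.
3. Otherwise, find $g:V\setminus Z\to\mathbb R_+$ such that
$$\sum_{w\notin Z}g(w)\bigl(\operatorname{sgn}(y(w))\pi(w)-\delta r(w)\bigr)<0,\quad\forall(\pi,z,r)\in P_Z.\tag{7}$$
4. Choose $w\notin Z$ with probability $q(w)$ proportional to $g(w)/|y(w)|$, and replace $y(w)$ by $-(1+\delta)y(w)$.

The function $g$ is part of a Farkas certificate for the system in Step 2. It is nonzero because $P_Z\ne\emptyset$. Each vertex is chosen $O(\rho\log Y)$ times, so the walk takes polynomial time. A returned point satisfies $r(w)\le\rho|\pi(w)|$ for all $w$. By Lemma 1, it yields an admissible $\eta$ with $\Delta(\eta)\le\rho\lambda$.

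The analysis uses the function
$$h(\sigma):=\frac{\sigma}{2+\delta}+\min\{|\sigma|,\ 16\delta-|\sigma|\},\qquad\sigma\in\mathbb R.$$
Clearly,
$$h(\sigma)\ge0\ \text{ if }|\sigma|\le8\delta,\qquad h(\sigma)\le12\delta,\qquad h(\sigma)\le16\delta-|\sigma|/2.\tag{8}$$

**Lemma 8** *For every real $\sigma$, we have*
$$\exp\bigl(h(-(1+\delta)\sigma)-h(\sigma)\bigr)\ge1-\sigma+\delta|\sigma|.$$

*Proof.* Let $s=|\sigma|$. The first term of $h$ changes by exactly $-\sigma$. If $(1+\delta)s\le8\delta$, the second term increases by $\delta s$, and the claim follows from $e^x\ge1+x$.

Now assume $(1+\delta)s>8\delta$. The second term decreases by at most $\delta s$, so the left-hand side is at least $e^{-\sigma-\delta s}$. Since $\delta\le1/5$, we have $(1-\delta)^2s\ge4\delta$. Thus $t:=(1-\delta)s$ satisfies
$$t+t^2/2\ge(1+\delta)s.$$
If $\sigma<0$, then
$$e^{-\sigma-\delta s}=e^t\ge1+t+t^2/2\ge1+(1+\delta)s=1-\sigma+\delta s.$$
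If $\sigma>0$, then
$$e^{-\sigma-\delta s}=e^{-(1+\delta)s}\ge e^{-t-t^2/2}\ge1-t=1-\sigma+\delta s.$$
□

**Lemma 9** *If a $\lambda$-potential exists, the walk returns a point with probability at least $\frac12e^{-12n/\rho}$.*

*Proof.* Fix $(\pi^*,z^*)$ satisfying (3) and (4), and put $r^*=|\pi^*|$. For the current $y$, define
$$\sigma(w):=8\delta\,2^{-p}\,y(w)\pi^*(w),\qquad \Psi:=\exp\Bigl(\sum_{w\in V}h(\sigma(w))\Bigr).$$
By (8), we have $\Psi\ge1$ initially and $\Psi\le e^{12\delta n}$ at all times.

Call the walk *lost* once a vertex with $\pi^*(w)\ne0$ enters $Z$. We follow the walk until it returns a point or is lost. Until then $(\pi^*,z^*,r^*)\in P_Z$, so Step 1 does not fail. Substituting this point into (7) gives
$$\sum_{w\notin Z}q(w)\bigl(\sigma(w)-\delta|\sigma(w)|\bigr)<0.$$
Step 4 replaces one $\sigma(w)$ by $-(1+\delta)\sigma(w)$. By Lemma 8, the conditional expectation of the new value of $\Psi$ is at least
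$$\Psi\sum_{w\notin Z}q(w)\bigl(1-\sigma(w)+\delta|\sigma(w)|\bigr)\ge\Psi.$$
The number of steps is bounded, so the final value of $\Psi$ has expectation at least one.

If the walk is lost at $w$, then $|\sigma(w)|\ge8\delta\,4^{-p}Y=32\delta n+8$. In this case (8) gives
$$\log\Psi\le12\delta(n-1)+16\delta-(16\delta n+4)\le-4.$$
Therefore the probability $\alpha$ that a point is returned satisfies $1\le\alpha e^{12\delta n}+e^{-4}$. □

Hence $\lceil4e^{12n/\rho}\rceil$ independent walks succeed with probability at least $2/3$. For $1\le\rho<5$ we enumerate all orthants instead, which also takes $2^{O(n/\rho)}\,\mathrm{poly}(L)$ time.

For the optimization problem, we apply this procedure with $\rho'=\lfloor\rho/2\rfloor$ to the values $\lambda_j=2^j\varepsilon/\rho'$ for $j=0,1,\dots$. We stop after the first value that exceeds the bound of Lemma 2, and return the best solution found. Consider the first $j$ with $\lambda_j>\lambda^*$. A $\lambda_j$-potential exists, and either $j=0$ or $\lambda_j\le2\lambda^*$. Thus $\rho'\lambda_j\le\max\{\varepsilon,\rho\lambda^*\}$, and we have proved the following.

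**Theorem 10** *For $2\le\rho\le n$, MIGP has a randomized $\rho$-approximation algorithm running in $2^{O(n/\rho)}\,\mathrm{poly}(L)$ time. In particular, the ratio $O(n/\log n)$ is attained in randomized polynomial time.* □

The algorithm improves on the $2^n$ enumeration of [13] by an exponential factor for every sufficiently large constant $\rho$. Its dependence on $n$ is subexponential whenever $\rho\to\infty$. If $\lambda^*\le1/(2\rho)$, then with $\varepsilon=1/2$ it finds positive gains. The next section shows that some such condition is needed for positivity.

## 5 Lower bounds

This section shows that the exponents in Theorems 7 and 10 are optimal up to constant factors, under a standard hypothesis.

Let $\mathrm{GAP}(\rho)$ be the problem of distinguishing instances with $\lambda^*\le1/(2\rho)$ from instances with no positive admissible gain function. In the second case $\lambda^*\ge1$. Thus $\mathrm{GAP}(\rho)$ is solved by any $\rho$-approximation algorithm, and by any algorithm that computes $\min\{\lambda^*,1\}$.

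A *list system* with parameters $B$ and $d$ has variables $x_i$ that must be chosen from nonempty lists $A_i\subseteq\{0,1,\dots,B\}$. Its constraints are equations $\sum_{i\in J}x_i=s_J$, where $1\le|J|\le d$ and $s_J\in\{1,\dots,B\}$. Every variable occurs in some equation.

**Lemma 11** *From a list system with $\mu$ equations and an integer $R\ge2$, we can construct an instance of MIGP with $S=V$ and*
$$n=O\Bigl(\mu+R\log(2dB)\sum_i|A_i|\Bigr),$$
*in time polynomial in $R$ and the size of the system. All gains but one equal one. If the system is solvable, then $\lambda^*\le1/R$. Otherwise no positive gain function is admissible.*

*Proof.* All capacities are two, and every used edge carries one unit. Thus (1) is an equation on each used edge. Put $K=RB$, and let $D_i(t)$ be the distance from $t$ to $A_i$. The network has four parts.

- There are vertices $o'$ and $o$, a used loop at $o'$ of gain $1/2$, and a used edge $(o',o)$. Both edges have cost zero.
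- Each variable has a vertex $v_i$ and an unused edge $(v_i,o)$ of cost zero.
- Each equation has a vertex $w_J$, used edges $(v_i,w_J)$ of cost $K-s_J/|J|$ for $i\in J$, and a used edge $(w_J,o)$ of cost $-K$.
- Put $\omega_l=2^l/(2dR)$. For each $i$, consider all numbers $t=\alpha+j\omega_l$ with $\alpha\in A_i$ and integers $|j|\le4R$ and $0\le l\le\log_2(dB)$. Each such $t$ has a vertex $v_{i,t}$, a used edge $(v_i,v_{i,t})$ of cost $-t$, and an unused loop at $v_{i,t}$ of cost $-D_i(t)/R$.

Suppose that $x$ solves the system. Put
$$\pi(o')=\pi(o)=0,\quad \pi(v_i)=x_i,\quad \pi(w_J)=K,\quad \pi(v_{i,t})=x_i-t.$$
Give the edge $(v_i,w_J)$ the gain $1+(x_i-s_J/|J|)/K$. If $D_i(t)>0$, give the loop at $v_{i,t}$ the gain $1-D_i(t)/(R(x_i-t))$. Keep all other gains. Then (1) and (2) hold. The deviation is at most $1/R$, because $|x_i-s_J/|J||\le B$ and $|x_i-t|\ge D_i(t)$.

Conversely, suppose that $\eta>0$ and $\pi$ satisfy (1) and (2). By (2), the loop at $o'$ and the edges $(v_i,v_{i,t})$ keep their gains. Then (1) gives in turn
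$$\pi(o')=0,\quad\pi(o)=0,\quad\pi(w_J)=K,\quad\pi(v_i)\ge0,\quad\pi(v_{i,t})=\pi(v_i)-t.$$
Summing (1) over the edges entering $w_J$ and using (2), we obtain $\sum_{i\in J}\pi(v_i)=s_J$. In particular, $\pi(v_i)\le B$.

We claim that $\xi=\pi(v_i)$ satisfies $D_i(\xi)<1/d$. Otherwise choose $l\ge 0$ with $2^l/d\le D_i(\xi)<2^{l+1}/d$. Let $\alpha\in A_i$ be nearest to $\xi$, and put
$$t=\alpha+\lfloor(\xi-\alpha)/\omega_l\rfloor\,\omega_l.$$
The vertex $v_{i,t}$ exists, since $D_i(\xi)\le B$ and $|\xi-\alpha|<4R\omega_l$. Moreover, $0\le\xi-t<\omega_l$ and $D_i(t)\ge2R\omega_l-\omega_l\ge R\omega_l$. For the loop $a$ at $v_{i,t}$, condition (1) and $\eta(a)>0$ now give
$$\omega_l\le D_i(t)/R\le(1-\eta(a))(\xi-t)\le\xi-t<\omega_l,$$
a contradiction.

Round each $\pi(v_i)$ to a nearest element of $A_i$. By the claim, the left-hand side of each equation changes by less than one. It becomes an integer, so the rounded values solve the system. □

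The loops are not essential. Each can be replaced by a triangle whose first two edges are used, with gain one and cost zero, and whose last edge inherits the data of the loop.

The *randomized exponential time hypothesis* (rETH) states that, for some $\kappa>0$, 3-SAT with $N$ variables has no bounded-error algorithm running in $O(2^{\kappa N})$ time. By the sparsification lemma [7], $N$ may count both variables and clauses. The standard reduction to 1-in-3-SAT [14] turns such a formula into a list system with $O(N)$ variables and equations, with $A_i=\{0,1\}$, $B=1$ and $d=3$.

**Theorem 12** *Fix $0<\beta<1$. The following hold even if $S=V$ and all gains but one equal one.*

1. *$\mathrm{GAP}(n^{1-\beta})$ is NP-hard.*
2. *Let $\rho(n)=o(n/\log n)$ be a nondecreasing positive integer function, computable in time polynomial in $n$. Under rETH, $\mathrm{GAP}(\rho(n))$ cannot be solved in $2^{o(n/\rho(n))}\,\mathrm{poly}(L)$ time.*
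3. *Under rETH, $\mathrm{GAP}(n^{1-\beta})$ cannot be solved in $F(k)L^{o(k)}$ time for any function $F$.*

*Proof.* We use Lemma 11 with $R=2\rho$. The network has at most $\rho H$ vertices, where the integer $H$ does not depend on $\rho$. For the list system obtained from 3-SAT we may take $H=\Theta(N)$.

(1) Take $\rho=H^{\lceil1/\beta\rceil}$. Then $n\le\rho^{1+\beta}$, so $n^{1-\beta}\le\rho$. The reduction takes polynomial time.

(2) Take the least $n$ with $n/\rho(n)\ge H$. Since $\rho$ is nondecreasing, $n/\rho(n)\le2H=O(N)$, and hence $\log n=o(N)$. Construct the network for $\rho(n)$ and add isolated vertices until there are $n$. Then $L=2^{o(N)}$, and the supposed algorithm would decide 3-SAT in $2^{o(N)}$ time.

(3) We group the variables as Pătraşcu and Williams [12] do. Number the equations $0,\dots,\mu-1$, fix $j\ge2$, and divide the 0/1 variables into $j$ groups of nearly equal size. Encode an assignment to group $i$ by $\sum_e4^e\nu_e$, where $\nu_e$ is its contribution to equation $e$. Let $A_i$ be the list of these codes.

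Each equation has at most three variables, so no carries occur when codes from different groups are added. The system is therefore equivalent to the single equation $x_1+\dots+x_j=\sum_e4^e$ with $x_i\in A_i$.

Apply Lemma 11 with $B=4^\mu$ and $d=j$. Then $H=2^{O(N/j)}\,\mathrm{poly}(N)$ and $T=\{o',o,w_J,v_1,\dots,v_j\}$, so $k=j+3$. With $\rho$ chosen as in (1), we have $L=2^{O(N/(\beta j))}\,\mathrm{poly}(N)$. For any $\kappa>0$, a sufficiently large constant $j$ would make the total running time $O(2^{\kappa N})$, contrary to rETH. □
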